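# Lossless Subsampling for the Functional Linear Model with Heavy-Tailed Curves

Claude

*Autonomous unpublished manuscript*

**Summary.** Subsampling of functional data has been observed to work best when the predictor curves have heavy tails, a case that its theory excludes. We determine how much such tails can give. The curves are symmetric Lévy processes, or their iterated integrals, with a power tail of index $\alpha$. The errors are Gaussian, the slope has a bounded derivative of known order, and the risk is the worst-case sup-norm error given the curves. For $\alpha<2$, the best risk attainable with $L$ out of $n$ curves is asymptotically the larger of two numbers: the minimax risk of the full data, and the error of optimal recovery from $L$ noiseless measurements. We find the constants of both. Hence a polynomially small subsample, selected without any response, is first-order as accurate as the full data, and the size it needs is determined exactly. For $\alpha\ge 2$ and $L=n^{\gamma+o(1)}$ with $0<\gamma<1$, we find the exact asymptotic risk for every $\gamma$ except one critical value.

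*Keywords:* Functional regression; Lévy process; Minimax constant; Optimal recovery; Subdata selection

## 1. Introduction

When a regression data set is too large to analyse, or its responses are costly to measure, the model is often fitted to a subsample. One expects to lose accuracy by doing so, and subsampling methods are designed to keep that loss small.

Most of these methods concern finitely many covariates. Ma et al. (2015) studied sampling by leverage scores, and Wang et al. (2018) derived probabilities that minimize an asymptotic variance. Wang et al. (2019) kept the observations with extreme covariates, and showed that the error can then decrease with the full data size at a fixed subsample size. Hanneke et al. (2025) showed that a few weighted observations reproduce the least squares fit, but their selection uses all responses.

Liu, You and Cao (2021) brought subsampling to the functional linear model with the functional L-optimality subsampling (FLoS) method. Yan et al. (2022) treated functional quantile regression, and Vayness and Sangnier (2026) treated learning with bounded kernels. These works optimize the asymptotic variance of a weighted estimator.

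Our question comes from two features of the paper of Liu et al. First, their simulated curves are splines with independent normal, $t_3$ or $t_2$ coefficients, and the advantage of FLoS over uniform sampling grows with the weight of the tail. Their theorems assume four moments and so cover neither Student case. Second, they set aside the method of Wang et al. (2019), partly because curves have no natural order. But a curve with independent heavy-tailed coefficients is usually large because of one coefficient, and the size and position of that coefficient do order the curves. We therefore ask: *how many heavy-tailed curves are needed to estimate the slope function as well as the full data do?*

The minimax theory of the functional linear model does not supply the benchmark. Its rates (Hall and Horowitz, 2007; Cai and Yuan, 2012; Yan and Yao, 2026) and sharp constants (Meister, 2011) are expressed through the covariance operator, which may not exist here. Regressors of infinite variance have been studied in fixed dimension (Davis and Wu, 1997), and heavy-tailed designs in high dimension by Takanami et al. (2026). We know of no minimax result for a slope function with such predictors.

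We work with Gaussian errors, sup-norm loss, a slope with bounded $r$th derivative, and curves whose $(m-1)$th derivative is a symmetric Lévy process with tail index $\alpha$. Put $s=r+m$. The results are as follows.

1. For $\alpha<2$ the full data minimax risk has order $(\log n/n)^{r/(\alpha s+1)}$, and we identify its constant.
2. For $\alpha<2$ we find the exact asymptotic risk of the best subsample of any size $L\to\infty$. It matches the full data risk once $L$ reaches an explicit multiple of $(n/\log n)^{1/(\alpha s+1)}$, and not before.
3. For $\alpha\ge2$, which includes the $t_2$ and $t_3$ tails, we find the exact asymptotic risk for non-critical polynomial subsample sizes.

We use the link between sup-norm estimation and optimal recovery due to Korostelev (1993) and Donoho (1994a,b), and the one-big-jump description of heavy-tailed processes (Hult and Lindskog, 2005). What differs from the classical setting is that, for $\alpha<2$, the information in a short interval does not concentrate. Rare intervals with no large jump determine the risk, while typical intervals determine the subsample size.

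Section 2 gives the model and the full data result. Section 3 presents the subsampling method and its optimality. Section 4 treats $\alpha\ge2$, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminary

### 2.1. Functional Linear Model

Consider
$$
y_i=\langle x_i,\beta\rangle+\varepsilon_i,\qquad \langle x_i,\beta\rangle=\int_0^1x_i(t)\beta(t)\,dt,\qquad i=1,\dots,n.
$$
Fix integers $r,m\ge1$ and let $s=r+m$.

**Assumption 1.** The slope belongs to the class $\mathcal F$ of functions on $[0,1]$ whose $(r-1)$th derivative is 1-Lipschitz.

**Assumption 2.** The errors are i.i.d. $N(0,1)$ and independent of the curves.

**Assumption 3.** The curves are observed completely and have the form
$$
x_i(t)=\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,dZ_i(u).
$$
Here the $Z_i$ are i.i.d. symmetric Lévy processes. Their Lévy measure satisfies $\bar\nu(z):=\nu\{|u|>z\}\sim cz^{-\alpha}$ as $z\to\infty$, for some $c,\alpha>0$.

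**Remark 1.** For $m=1$ the curves are Lévy processes, for example stable ones. For $m=4$ and compound Poisson $Z_i$ with Student jumps, they are cubic splines with random knots and independent Student coefficients in the truncated power basis. This is an infinite-dimensional counterpart of the design of Liu et al. (2021); with finitely many fixed knots, $\beta$ would not be identifiable. For Lipschitz constant $M$ and error variance $\sigma^2$, replace $c$ by $c(M/\sigma)^\alpha$ and multiply all risks by $M$.

Define $g_\beta(u)=\int_u^1(t-u)^{m-1}\beta(t)\,dt/(m-1)!$. Integration by parts gives
$$
\langle x_i,\beta\rangle=\int_0^1g_\beta\,dZ_i,\qquad g_\beta^{(m)}=(-1)^m\beta. \tag{1}
$$

### 2.2. The Risk of a Subsample

For $S\subset\{1,\dots,n\}$ let
$$
\mathcal R(S)=\inf_{\hat\beta}\sup_{\beta\in\mathcal F}\mathrm E_\beta\{\|\hat\beta-\beta\|_\infty\mid x_1,\dots,x_n\},\qquad
\mathcal R_{n,L}=\min_{|S|\le L}\mathcal R(S).
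$$
The estimator may use all curves, external randomization, and the responses indexed by $S$. Thus $\mathcal R_{n,L}$ is the risk of the best subsample chosen from the curves. The full data risk $\mathcal R_{n,n}$ is a lower bound for every method, including those that select by the responses, as FLoS does.

Two constants appear in the results. Let $\mathcal W(I)$ be the set of functions on an interval $I$ whose $(s-1)$th derivative is 1-Lipschitz. With $a=\min(\alpha,2)$, put
$$
G_a=\inf\Big\{\int|\varphi|^a:\ \varphi\in\mathcal W(\mathbb R)\text{ has compact support},\ \varphi^{(m)}(0)=1\Big\}.
$$
This constant of Landau–Kolmogorov type is finite and positive (Section A.1). Next let
$$
K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}},\qquad W_L=\frac{K_r}{(\pi L)^r}.
$$
Here $K_r$ is Favard's constant. Asymptotically, $W_L$ is the error of optimal recovery of $\beta\in\mathcal F$ from $L$ noiseless linear measurements (Tikhomirov, 1969).

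### 2.3. Asymptotic Result for the Full Data

For $0<\alpha<2$ define
$$
\kappa_\alpha=2^{-\alpha/2}\,\Gamma(1-\alpha/2),\qquad
h_n=\left\{\frac{\log n}{(\alpha s+1)\,\kappa_\alpha G_\alpha\,c\,n}\right\}^{1/(\alpha s+1)}.
$$

**Theorem 1.** *Under Assumptions 1–3 with $0<\alpha<2$, we have $\mathcal R_{n,n}/h_n^r\to1$ in probability.*

## 3. The Large-Jump Subsampling Method

### 3.1. Subsample Estimator

Fix an accuracy $\eta\in(0,1)$, a bandwidth $h$ and a threshold $\tau$. Call curve $i$ *eligible* if two conditions hold. The first is that $Z_i$ has exactly one jump exceeding $\tau$ in absolute value; denote its size by $J_i$ and its time by $T_i$. The second is that the background
$$
x_i'(t)=x_i(t)-J_i(t-T_i)_+^{m-1}/(m-1)!
$$
satisfies $\|x_i'\|_2\le\log n$. With $\zeta_i=\operatorname{sign}(J_i)$, an eligible curve gives
$$
\zeta_iy_i=|J_i|\,g_\beta(T_i)+\zeta_i\langle x_i',\beta\rangle+\zeta_i\varepsilon_i. \tag{2}
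$$
We first estimate $\beta$ on a grid as if the middle term were absent, and then remove its effect.

Let $k=\lceil1/\eta\rceil$, and let $\mathcal T$ consist of the multiples of $1/\lceil k/h\rceil$ in $[0,1]$. For $v\in\mathbb R^{\mathcal T}$, define $(\mathcal Iv)(t)$ by polynomial interpolation at $r$ nodes. These are the grid point nearest to $t$ and $r-1$ further grid points, taken every $k$ steps in the direction of $1/2$. Lagrange's formula gives
$$
\|\mathcal Iv\|_\infty\le(1+C_r\eta)\max_t|v_t|,\qquad \|\mathcal I\beta-\beta\|_\infty\le C_r\eta h^r\quad(\beta\in\mathcal F), \tag{3}
$$
where $C_r$ denotes a constant depending only on $r$.

For a set $S$ of eligible curves, put $A\beta=(|J_i|g_\beta(T_i))_{i\in S}$, $\rho=(1+\eta)^{r+2}h^r$, and
$$
d(t)=\inf\{\|A\beta\|_2:\ \beta\in\mathcal F,\ \beta(t)\ge\rho\}.
$$
In the manner of Donoho (1994a), let $w_t\in\mathbb R^S$ be the shortest vector with
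$$
\sup_{\beta\in\mathcal F}|\beta(t)-w_t^TA\beta|+d(t)\|w_t\|_2\le\rho. \tag{4}
$$
It exists when $d(t)>0$ (Section A.2). Define a finite-rank operator $B$ on bounded measurable functions, and the estimator, by
$$
Bf=\mathcal I\Big(\sum_{i\in S}w_{ti}\zeta_i\langle x_i',f\rangle\Big)_{t\in\mathcal T},\qquad
\hat\beta=(I+B)^{-1}\,\mathcal I\Big(\sum_{i\in S}w_{ti}\zeta_iy_i\Big)_{t\in\mathcal T}. \tag{5}
$$

### 3.2. Optimal Subsample

The selection rule uses two constants supplied by the following lemma.

**Lemma 1.** *For each $\eta>0$ there are an integer $R\ge1$ and $\delta\in(0,1/2)$ such that:*

*(i) if $\varphi\in\mathcal W[-R,R]$ and $|\varphi^{(m)}(0)|\ge1+\eta$, then $\int_{-R}^R|\varphi|^a\ge(1+\delta)G_a$;*

*(ii) if $\varphi\in\mathcal W[-R,R+1]$ and $|\varphi(u_j)|\le\delta$ at some points $u_j\in[j,j+\delta]$, $|j|\le R$, then $|\varphi^{(m)}|<(1+\eta)K_r\pi^{-r}$ on $[0,1]$.*

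For $\alpha<2$, the equation $W_L=h_n^r$ defines the critical size
$$
L_n^*=\frac{K_r^{1/r}}{\pi}\left\{\frac{(\alpha s+1)\,\kappa_\alpha G_\alpha\,c\,n}{\log n}\right\}^{1/(\alpha s+1)}.
$$

**Algorithm 1** (Large-jump subsampling for $\alpha<2$).

- **Step 1.** If $L\ge L_n^*$, replace $L$ by $\lfloor L_n^*\rfloor$. Otherwise keep only the first $n'$ curves, where $n'\ge3$ is the least integer with $L_{n'}^*\ge L$, and write $n$ for $n'$. Set $h=h_n$, $\tau=h^{-s}/\log n$ and $\chi_n=(\log n)^{1/4+1/(2\alpha)}$.
- **Step 2.** Put $\Delta=(1+\eta)/L$. For integers $0\le j\le1/\Delta-1$, window $j$ is $[j\Delta,(j+\delta)\Delta]$. Call it *good* if it contains $T_i$ for an eligible curve with $|J_i|\ge\chi_nh^{-s}$. From each good window select the eligible curve with the largest $|J_i|$.
- **Step 3.** Call a grid point $t\in[j\Delta,(j+1)\Delta)$ *covered* if windows $j-R,\dots,j+R$ exist and are good. For every other grid point $t$, add all eligible curves with $|T_i-t|\le Rh$.
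- **Step 4.** Observe the responses of the selected curves and compute (5).

### 3.3. Asymptotic Results for the Subsample

**Theorem 2.** *Let Assumptions 1–3 hold with $0<\alpha<2$, and let $L\to\infty$ with $L\le n$. Then*
$$
\frac{\mathcal R_{n,L}}{\max(h_n^r,\,W_L)}\to1\quad\text{in probability}.
$$
*In particular, $\mathcal R_{n,L}/\mathcal R_{n,n}\to1$ in probability if and only if $\liminf L/L_n^*\ge1$. With probability tending to one, Algorithm 1 selects at most $L$ curves and has worst-case conditional risk at most $(1+C_r\eta)\max(h_n^r,W_L)$.*

**Remark 2.** The two sources of error combine by a maximum even when they have the same order. Below $L_n^*$ the noise costs nothing to first order, and above $L_n^*$ discarding data costs nothing. The reason is as follows. Uniform control of the noise requires information of order $\log n$ in each interval of length $h_n$. In a typical interval the largest jump alone supplies order $(\log n)^{2/\alpha}$, so one curve acts as a noiseless measurement. The intervals that determine the risk need many curves each, but they are rare enough to use only $o(L)$ curves in total.

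By Theorem 1, a uniform subsample drawn without replacement has risk asymptotic to $h_L^r$. We next compare with probabilities of the FLoS form. Let $\mathbf N_i$ be the vector of inner products of $x_i$ with a B-spline basis of fixed degree on any number of quasi-uniform knots.

**Proposition 1.** *Let Assumptions 1–3 hold with $1<\alpha<2$. Form $S$ by $L$ draws with replacement, with probabilities proportional to $e_i\|\mathbf N_i\|_2$, where either $e_i\equiv1$ or $e_i\equiv|\varepsilon_i|$. If $L\le n^\gamma$ with $\gamma<1-s/(\alpha s+1)$, then $\mathcal R(S)/\mathcal R_{n,n}\to\infty$ in probability.*

**Remark 3.** Take a Lipschitz slope and $3/2$-stable curves. Algorithm 1 attains the full data risk with order $(n/\log n)^{1/4}$ curves. The rules in Proposition 1 need at least $n^{1/2-o(1)}$ draws, and uniform sampling needs $(1-o(1))n$ curves. The choice $e_i=|\varepsilon_i|$ is FLoS with the true errors as residuals. The proposition judges the selected curves as a design. It does not analyse the weighted FLoS estimator or the effect of a pilot fit.

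## 4. Extension to Lighter Tails

Let $\gamma_0=1/(\alpha s+1)$, and suppose that $\log L/\log n\to\gamma$. For $\gamma>\gamma_0$ define the effective sample size
$$
n_e=\begin{cases}
c\,(\gamma-\gamma_0)\,n\log n,&\alpha=2,\\[2pt]
\dfrac{\alpha}{\alpha-2}\,L^{1-2/\alpha}(cn)^{2/\alpha},&\alpha>2.
\end{cases}
$$

**Theorem 3.** *Let Assumptions 1–3 hold with $\alpha\ge2$, and let $L\le n$ and $0<\gamma<1$. When $\alpha=2$, the value $\gamma=1$ is also allowed.*

*(i) If $\gamma<\gamma_0$, then $\mathcal R_{n,L}/W_L\to1$ in probability.*

*(ii) If $\gamma>\gamma_0$, then*
$$
\mathcal R_{n,L}=\{1+o_p(1)\}\left\{\frac{2\log n_e}{(2s+1)\,G_2\,n_e}\right\}^{r/(2s+1)}.
$$

**Remark 4.** The two Student tails behave differently. For $t_3$ tails and $\gamma>\gamma_0$, the effective sample size has order $L^{1/3}n^{2/3}$. For $t_2$ tails, every $\gamma>\gamma_0$ gives the full data rate, and
$$
\frac{\mathcal R_{n,L}}{\mathcal R_{n,n}}\to\Big(\frac{1-\gamma_0}{\gamma-\gamma_0}\Big)^{r/(2s+1)}.
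$$
For cubic spline curves, $r=4$ and $L=\sqrt n$, this limit is $(32/15)^{4/17}\approx1.20$.

## 5. Conclusions and Discussion

For the curves considered here, the cost of subsampling changes at tail index 2. A well-chosen subsample of size $n^\gamma$, with $\gamma_0<\gamma<1$, loses nothing to first order when $\alpha<2$ and loses a constant factor when $\alpha=2$. When $\alpha>2$, its rate of convergence depends on $\gamma$.

The method uses $\alpha$, $c$, $r$, $m$ and the scale constants, and it reads the jumps from completely observed curves. The proof of Theorem 2 separates scales that differ by powers of $\log n$, so the limit may be approached slowly. We have not treated adaptation, discretely observed curves, the exact constant for integrated squared error, or the case $\gamma=\gamma_0$ when $\alpha\ge2$.

## Appendix: Proofs

Constants $C$ do not depend on $n$, but may depend on the model and on $\eta$. Every bound is proved for fixed $\eta$, and the theorems follow by letting $\eta\downarrow0$.

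### A.1. Proof of Lemma 1

On a compact interval $I$, each $\varphi\in\mathcal W(I)$ is a polynomial of degree less than $s$ plus a uniformly bounded Taylor remainder. By the Arzelà–Ascoli theorem, a subset of $\mathcal W(I)$ on which $\int_I|\varphi|^a$ is bounded is therefore relatively compact in $C^{s-1}(I)$. In particular,
$$
\varphi_k\in\mathcal W(I),\quad\int_I|\varphi_k|^a\to0\quad\Longrightarrow\quad\varphi_k\to0\text{ in }C^{s-1}(I). \tag{6}
$$
Since $m\le s-1$, this gives $G_a>0$. If $\varphi$ is smooth with compact support and $\varphi^{(m)}(0)=1$, then $\lambda^m\varphi(\cdot/\lambda)$ is admissible for large $\lambda$. Hence $G_a<\infty$.

Both assertions persist when $R$ increases and $\delta$ decreases, so we prove them separately.

(i) Suppose that $\varphi_k$ is a counterexample with $R=k$ and $\delta=1/k$. Each of $[-k,-1]$ and $[1,k]$ contains a unit interval on which $\int|\varphi_k|^a=O(1/k)$. Multiply $\varphi_k$ by a smooth cutoff of fixed shape that falls from 1 to 0 on these intervals. By (6), the $s$th derivative of the product is bounded by $1+o(1)$. After division by $\varphi_k^{(m)}(0)$, the product is admissible for large $k$. Its integral is then at most $(1+\eta)^{-a}(1+1/k)G_a<G_a$, a contradiction.

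(ii) Again take counterexamples with $R=k$ and $\delta=1/k$. Interpolation at $s$ consecutive points $u_j$ shows that they are uniformly bounded. A subsequence converges locally in $C^{s-1}$ to a bounded $\varphi\in\mathcal W(\mathbb R)$ that vanishes on $\mathbb Z$ and has $\|\varphi^{(m)}\|_\infty\ge(1+\eta)K_r\pi^{-r}$.

Let $e_\ell$ be the Euler spline with $|e_\ell^{(s)}|=1$ and zeros $\ell\mathbb Z$. It satisfies $\|e_\ell^{(j)}\|_\infty=K_{s-j}(\ell/\pi)^{s-j}$. Kolmogorov's comparison theorem and inequality (Kolmogorov, 1939; Korneichuk, 1991) state the following. If $\varphi\in\mathcal W(\mathbb R)$ and $\|\varphi\|_\infty\le\|e_\ell\|_\infty$, then $\|\varphi^{(j)}\|_\infty\le\|e_\ell^{(j)}\|_\infty$ for $j<s$, and $\varphi(u)=e_\ell(v)$ implies $|\varphi'(u)|\le|e_\ell'(v)|$.

Choose $\ell$ with $\|e_\ell\|_\infty=\|\varphi\|_\infty$. The comparison gives $|\varphi(j+u)|\le|e_\ell(u)|$ for $j\in\mathbb Z$ and $|u|\le\ell/2$. If $\ell>1$, it follows that $\|\varphi\|_\infty\le|e_\ell(1/2)|<\|e_\ell\|_\infty$, which is false. So $\ell\le1$ and $\|\varphi^{(m)}\|_\infty\le K_r\pi^{-r}$, a contradiction. ∎

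### A.2. Two Lemmas for the Upper Bounds

In this section $\tau\to\infty$, and $h\le n^{-\epsilon}$ for some $\epsilon>0$. The jumps exceeding $\tau$ are independent of the rest of $Z_i$, and $\|x_i\|_2$ is finite almost surely. Therefore, uniformly in $|z|>\tau$ and $t$,
$$
\mathrm P(i\text{ eligible},\ J_i\in dz,\ T_i\in dt)=\{1-o(1)\}\,\nu(dz)\,dt. \tag{7}
$$
Moreover, given the eligible set and all $(|J_i|,T_i,x_i')$, the $\zeta_i$ are independent fair signs.

**Lemma 2.** *Suppose that $S$ is determined by the pairs $(|J_i|,T_i)$ of the eligible curves, and that $\Theta:=\sum_{t\in\mathcal T}e^{-d(t)^2/2}\to0$ in probability. Then, with probability tending to one, (5) is well defined and has worst-case conditional risk at most $(1+C_r\eta)h^r$.*

*Proof.* We may assume $d(t)\ge1$ for all $t\in\mathcal T$. The convex set $\{(A\beta,\beta(t)):\beta\in\mathcal F\}$ is disjoint from the open convex set $\{(u,v):\|u\|_2<d(t),\ v>\rho\}$. Separation gives $(w,\mu)\ne0$ with $\mu\ge0$ and
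$$
\mu\beta(t)-w^TA\beta\le\mu\rho-d(t)\|w\|_2\qquad(\beta\in\mathcal F).
$$
Taking $\beta=0$ rules out $\mu=0$. Division by $\mu$ and the symmetry of $\mathcal F$ give (4). In particular, $\|w_t\|_2\le\rho$.

Averaging over the signs only,
$$
\mathrm E\max_t\Big\|\sum_iw_{ti}\zeta_ix_i'\Big\|_2^2\le|\mathcal T|\rho^2\log^2n=O(h^{2r-1}\log^2n)\to0.
$$
Hence the operator norm of $B$ for the sup-norm is $o_p(1)$.

Now condition on the curves. By (2) and (5),
$$
(I+B)(\hat\beta-\beta)=\mathcal I\big(w_t^TA\beta-\beta(t)+\|w_t\|_2\,\xi_t\big)_t+(\mathcal I\beta-\beta),
$$
where each $\xi_t$ is standard normal. By (4), the $t$th entry is at most $\rho+\rho\{|\xi_t|-d(t)\}_+$ in absolute value. Since $\mathrm E(|\xi_t|-d)_+\le e^{-d^2/2}$, the expected maximum is at most $\rho(1+\Theta)$. The bounds (3) complete the proof. ∎

Let $d_0(t)$ be the value of $d(t)$ when $S$ consists of all eligible curves with $|T_i-t|\le Rh$.

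**Lemma 3.** *Suppose that, for every $v>0$,*
$$
\liminf\frac{nh}{\log(1/h)}\int_{|z|>\tau}\big(1-e^{-z^2v^2h^{2s}/2}\big)\,\nu(dz)\ge\frac{v^a}{G_a}. \tag{8}
$$
*Then $\sum_{t\in\mathcal T}\mathrm E\,e^{-d_0(t)^2/2}\to0$.*

*Proof.* Let $t\in[Rh,1-Rh]$, $\beta\in\mathcal F$ and $\beta(t)\ge\rho$. Lemma 1(i) applies to $\varphi(u)=h^{-s}g_\beta(t+hu)$. So a multiple of $\varphi$, by a factor at most one, lies in the compact set
$$
\mathcal K=\Big\{\varphi\in\mathcal W[-R,R]:\int|\varphi|^a=(1+\delta)G_a\Big\}.
$$
Take a finite $\epsilon'$-net $(\varphi_l)$ of $\mathcal K$ in the sup-norm. Put $\psi_l=(|\varphi_l|-\epsilon')_+$ on $[-R,R]$ and $\psi_l=0$ elsewhere. For small $\epsilon'$ we have $\int\psi_l^a\ge(1+\delta/2)G_a$ for all $l$. Also
$$
d_0(t)^2\ge\min_l\sum_{i\text{ eligible}}J_i^2h^{2s}\,\psi_l\{(T_i-t)/h\}^2.
$$
By independence of the curves and (7),
$$
\mathrm E\,e^{-d_0(t)^2/2}\le\sum_l\exp\Big[-\{1-o(1)\}\,nh\int\!\!\int_{|z|>\tau}\big(1-e^{-z^2h^{2s}\psi_l(u)^2/2}\big)\nu(dz)\,du\Big].
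$$
By (8) and Fatou's lemma, this is $O(h^{1+\delta/4})$, uniformly in $t$. There are $O(1/h)$ grid points, so their sum tends to zero.

Only $O(1)$ grid points lie outside $[Rh,1-Rh]$. For them use $[0,1]$ or $[-1,0]$ in place of $[-R,R]$. By (6), $\int|\varphi|^a$ is still bounded below by a positive constant. The same argument bounds each term by a positive power of $h$. ∎

### A.3. Upper Bounds in Theorems 1–3

Integration by parts and Assumption 3 give, for $\tau\ge1$ and $\tau u\downarrow0$,
$$
\int_{|z|>\tau}\big(1-e^{-z^2u^2/2}\big)\nu(dz)\sim
\begin{cases}
c\,\kappa_\alpha u^\alpha,&\alpha<2,\\
c\,u^2\log\{1/(\tau u)\},&\alpha=2,\\
\dfrac{c\,\alpha}{2(\alpha-2)}\,u^2\tau^{2-\alpha},&\alpha>2\text{ and }\tau\to\infty.
\end{cases} \tag{9}
$$

*Theorems 1 and 2.* After Step 1 we have $n\to\infty$ and $L\sim L_n^*$, and $h^r$ is asymptotic to the original value of $\max(h_n^r,W_L)$. By (7), a window fails to be good with probability at most
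$$
\exp\{-C^{-1}nh^{1+\alpha s}\chi_n^{-\alpha}\}\le\exp\{-C^{-1}(\log n)^{(2-\alpha)/4}\}.
$$
The number of uncovered grid points, including the $O(1)$ points near the boundary, is thus $o_p(L/\log^3n)$. The number of eligible curves within $Rh$ of a grid point is binomial with mean $O(\log^{1+\alpha}n)$. By Chernoff's bound, its maximum over the grid is $O_p(\log^3n)$. Hence $|S|\le L/(1+\eta)+o_p(L)$.

Let $t\in[j\Delta,(j+1)\Delta)$ be covered, and let $\beta\in\mathcal F$ satisfy $\beta(t)\ge\rho$. For large $n$, $\rho\ge(1+\eta)K_r(\Delta/\pi)^r$. Lemma 1(ii), applied to $u\mapsto\Delta^{-s}g_\beta\{(j+u)\Delta\}$, shows that $|g_\beta(T_i)|>\delta\Delta^s$ for some curve from Step 2. Therefore $d(t)\ge\chi_n/C$. Since $\chi_n^2/\log n\to\infty$, the covered points contribute $o(1)$ to $\Theta$.

At uncovered points $d(t)\ge d_0(t)$. Condition (8) follows from (9) and the definition of $h_n$. Lemmas 3 and 2 now give the upper bound in Theorem 2. The case $L=n$ gives the upper bound in Theorem 1.

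*Theorem 3(i).* Run Steps 2–4 with $h=W_L^{1/r}$, $\chi_n=\log n$ and $\tau=(nh/\log^2n)^{1/\alpha}$. Since $\gamma<\gamma_0$, the product $\tau h^s$ grows like a power of $n$. The expected number of eligible jumps in a window has order $\log^2n$, so all windows are good with probability tending to one. Step 3 then adds $O_p(\log^2n)$ curves. The left side of (8) is infinite, and the preceding argument applies.

*Theorem 3(ii).* Put
$$
h=\Big\{\frac{2\log n_e}{(2s+1)G_2n_e}\Big\}^{1/(2s+1)},\qquad\tau_0=(cn/L)^{1/\alpha}.
$$
A calculation gives
$$
\frac{\log(Lh)}{\log n}\to\frac{2\{\gamma(\alpha s+1)-1\}}{\alpha(2s+1)}>0,\qquad(\tau_0h^s)^2=\frac{n^{o(1)}}{Lh}. \tag{10}
$$
The limit equals $\gamma-\gamma_0$ when $\alpha=2$.

For $\alpha=2$ take $\tau=\tau_0\log n$. For $\alpha>2$ take the least $\tau$ with $n\bar\nu(\tau)\le L-L^{2/3}$, so that $\tau\sim\tau_0$. Select all eligible curves. By Chebyshev's inequality there are at most $L$ of them, with probability tending to one. By (9) and (10), $n$ times the integral in (8) is asymptotic to $n_ev^2h^{2s}/2$. Thus (8) holds, and Lemmas 3 and 2 apply. ∎

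### A.4. Lower Bounds in Theorems 1–3

**The bound $W_L$.** The 1-periodic splines of degree $r$ with $2k$ equally spaced simple knots form a space of dimension $2k$. Each member $f$ satisfies
$$
\|f\|_\infty\ge K_r(2\pi k)^{-r}\|f^{(r)}\|_\infty
$$
(Tikhomirov, 1969; Korneichuk, 1991). Take $L<2k\le L+2$. If $|S|\le L$, some such $f$ has $\|f^{(r)}\|_\infty=1$ and $\langle x_i,f\rangle=0$ for all $i\in S$. The slopes $\pm f$ cannot be distinguished, so $\mathcal R_{n,L}\ge W_{L+2}$. This completes Theorem 3(i). Since $\mathcal R_{n,L}\ge\mathcal R_{n,n}$, Theorem 2 will follow from Theorem 1.

**A testing bound.** Multiply a nearly extremal function for $G_a$ by $1-\eta$. This gives $\varphi\in\mathcal W(\mathbb R)$, supported in some $[-R_0,R_0]$, with
$$
\varphi^{(m)}(0)=1-\eta,\qquad\int|\varphi|^a=\theta G_a,\qquad\theta<1.
$$
Take any family of non-overlapping intervals in $[0,1]$ of length $2R_0h$, called cells, with centres $t_j$. The family may depend on the curves. Put $g_j=h^s\varphi\{(\cdot-t_j)/h\}$, and let $V$ have entries $\int g_j\,dZ_i$ for $i\in S$. Write $\Phi$ for the standard normal distribution function.

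**Lemma 4.** *If $V^TV\preceq D=\operatorname{diag}(D_j)$ with all $D_j>0$, then*
$$
\mathcal R(S)\ge(1-\eta)h^r\Big[1-\exp\Big\{-\sum_j\Phi(-\sqrt{D_j})\Big\}\Big].
$$

*Proof.* Let $\beta=(-1)^m\sum_j\omega_jg_j^{(m)}\in\mathcal F$, with independent fair signs $\omega_j$, and put $\Sigma=V^TV$. By (1), the statistic $V^Ty\sim N(\Sigma\omega,\Sigma)$ is sufficient. It can be generated from $\tilde\omega\sim N(\omega,D^{-1})$ by adding independent $N(0,\Sigma-\Sigma D^{-1}\Sigma)$ noise to $\Sigma\tilde\omega$. Hence no rule recovers all the signs with probability above $\prod_j\{1-\Phi(-\sqrt{D_j})\}$. An estimate with sup-norm error below $(1-\eta)h^r$ recovers all of them. ∎

Split $Z_i=Z_i'+Z_i''$, where $Z_i'$ is the sum of the jumps exceeding 1 in absolute value. Call these jumps *large*, and write $V=V'+V''$ accordingly. Define
$$
b_{ij}=\sum_{(J,T)\text{ large jump of }Z_i}|J|\,|g_j(T)|,\qquad b_i=\sum_jb_{ij},\qquad P_j=\sum_{i\in S}b_{ij}b_i.
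$$
The Cauchy–Schwarz inequality gives $V'^TV'\preceq\operatorname{diag}(P_j)$. Fix $\lambda>1$ with $\lambda^4\theta<1$. Then
$$
V^TV\preceq\lambda\operatorname{diag}(P_j)+\frac{\lambda}{\lambda-1}V''^TV'',\qquad\Phi(-\sqrt z)\ge C^{-1}e^{-\lambda z/2}\quad(z\ge0). \tag{11}
$$

For the full data and a deterministic family of cells, the entries of $V''$ are independent and centred. They have variance $O(h^{2s+1})$ and fourth moment $O(h^{4s+1})$. So $V''^TV''$ has mean $O(nh^{2s+1})I$, and its deviation from the mean has expected squared Frobenius norm $O(nh^{4s})$. Consequently
$$
\|V''\|_{\rm op}=O_p(1)\quad\text{whenever }nh^{2s+1}=O(1). \tag{12}
$$
This bound passes to all submatrices.

**Theorem 1.** Take $h=h_n$, all $n$ curves and $\lfloor1/(2R_0h)\rfloor$ fixed cells. Put $Q_j=\sum_ib_{ij}^2$ and $Y_j=\exp(-\lambda^2Q_j/2)$. By independence of increments, the $Y_j$ are i.i.d.

We bound $\mathrm E\{1-\exp(-\lambda^2b_{ij}^2/2)\}$. By (9), the event of exactly one large jump in the cell contributes at most
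$$
\{1+o(1)\}\,c\,\kappa_\alpha\lambda^\alpha\theta G_\alpha h^{1+\alpha s}.
$$
Given $k\ge2$ large jumps, the conditional expectation is at most $Ck^2h^{\alpha s}$, so these events contribute $O(h^{2+\alpha s})$. It follows that $\mathrm EY_j\ge h^{\lambda^\alpha\theta+o(1)}$, and hence $\mu:=\sum_j\mathrm EY_j\to\infty$. Since $0\le Y_j\le1$, Chebyshev's inequality gives $\sum_jY_j/\mu\to1$ in probability.

Next we discard the cells with $P_j-Q_j>1$. Choose $p$ with $\alpha/2<p<\min(\alpha,1)$. Then
$$
1\{P_j-Q_j>1\}\le\sum_ib_{ij}^p(b_i-b_{ij})^p.
$$
The variable $b_i-b_{ij}$ is independent of the $j$th column of $(b_{ij})$ and has $p$th moment $O(h^{sp})$. Since $Y_j$ decreases in $b_{ij}$,
$$
\mathrm E(Y_jb_{ij}^p)\le\mathrm EY_j\,\mathrm Eb_{ij}^p\le Ch^{1+sp}\,\mathrm EY_j.
$$
Because $2p>\alpha$, we obtain
$$
\mathrm E\sum_jY_j\,1\{P_j-Q_j>1\}\le Cnh^{1+2sp}\mu=o(\mu).
$$
By (11) and (12), we may take $D_j=\lambda P_j+O_p(1)$, with one remainder common to all $j$. Then $\sum_j\Phi(-\sqrt{D_j})\to\infty$ in probability. Lemma 4 completes Theorems 1 and 2. ∎

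**Theorem 3(ii).** Use $h$ and $\tau_0$ from (10). All $o_p$ terms below are uniform over $|S|\le L$.

Let $H_i$ be the sum of the absolute sizes of the large jumps of $Z_i$. A compound Poisson variable with a regularly varying Lévy tail has a tail asymptotic to that Lévy tail (Embrechts et al., 1979). Thus $\mathrm P(H_i>z)\sim cz^{-\alpha}$. Put $U=(nh\log n)^{1/\alpha}$. We claim that
$$
\sum_{i\in S,\ H_i\le U}H_i^2\le L\tau_0^2+\sum_{i=1}^n(H_i^2-\tau_0^2)_+1\{H_i\le U\}\le\{1+o_p(1)\}\,n_e. \tag{13}
$$
Indeed, the middle expression has mean at most $L\tau_0^2+n\int_{\tau_0}^U2z\,\mathrm P(H_1>z)\,dz$, which is asymptotic to $n_e$ by (10). Its variance is $O(U^2n_e)=o(n_e^2)$.

Given $k$ large jumps, $\mathrm P(H_i>U\mid k)\le Ck^{1+\alpha}U^{-\alpha}$. So the curves with $H_i>U$ have $O_p(nU^{-\alpha})=o_p(1/h)$ large jumps in total.

Consider $q$ tilings of the line by intervals of length $2R_0h$, shifted by multiples of $2R_0h/q$. In each tiling keep the cells that lie in $[0,1]$ and contain none of the jumps just counted. There remain $\{1+o_p(1)\}/(2R_0h)$ cells, and $b_i=0$ whenever $H_i>U$. For the other curves, the Cauchy–Schwarz inequality gives
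$$
b_i^2\le H_i\sum_{(J,T)}|J|\sum_jg_j(T)^2.
$$
The average of $\sum_jg_j(T)^2$ over the tilings is bounded by a Riemann sum. For a large fixed $q$, it is at most $\lambda\theta G_2h^{2s}/(2R_0)$, uniformly in $T$. Now $\sum_jP_j=\sum_{i\in S}b_i^2$. By (13), every $S$ therefore has a tiling in which the average of the $P_j$ is at most
$$
\{1+o_p(1)\}\,\lambda\theta G_2n_eh^{2s+1}=\{2\lambda\theta+o_p(1)\}\log(1/h). \tag{14}
$$

It remains to dominate $V''^TV''$ by a diagonal matrix with average entry $O_p(1)$. For $\alpha=2$ this is (12). For $\alpha>2$ we use the theorem of Nesterov (1998), in its dual form: every positive semidefinite $\Sigma$ is dominated by a diagonal matrix with trace at most $(\pi/2)\max_\omega\omega^T\Sigma\omega$, the maximum being over sign vectors.

For a fixed tiling and a fixed $\omega$ with entries in $\{0,\pm1\}$, put $\xi_i(\omega)=h^{-s}\int\sum_j\omega_jg_j\,dZ_i''$. The integrand and the jumps are bounded, so $\mathrm Ee^{|\xi_i(\omega)|}\le C$. Hence
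$$
\mathrm E\exp\Big[\sum_{i=1}^n\{|\xi_i(\omega)|-\log n\}_+\Big]\le(1+C/n)^n\le e^C.
$$
There are $q\,3^{O(1/h)}$ choices of tiling and $\omega$. By a union bound, the sum in the exponent is $O_p(1/h)$ uniformly over them. Therefore
$$
\max_\omega\|V''\omega\|_2^2\le h^{2s}\{2L\log^2n+O_p(h^{-2})\}=o_p(1/h),
$$
because $L/n_e$ is polynomially small when $\gamma<1$. This gives the required domination.

By (11) and (14), we can take $D$ with average entry at most $\{2\lambda^2\theta+o_p(1)\}\log(1/h)$. A fraction of the cells bounded away from zero then has $D_j\le2\lambda^3\theta\log(1/h)$. So, with probability tending to one and for all $S$ at once,
$$
\sum_j\Phi(-\sqrt{D_j})\ge C^{-1}h^{\lambda^4\theta-1}\to\infty.
$$
Lemma 4 completes the proof. ∎

### A.5. Proof of Proposition 1

Let $K$ be the number of basis functions. They are nonnegative, sum to one and have integrals $O(1/K)$. Hence
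$$
\Big|\int x_i\Big|\le K^{1/2}\|\mathbf N_i\|_2\le C\|x_i\|_2.
$$
By the law of large numbers, the sampling probabilities are at most $Ce_i\|x_i\|_2/n$ on an event $\Omega_n$ whose probability tends to one.

Since $\gamma<\gamma_0\{1+s(\alpha-1)\}$, we can choose $0<p<\alpha-1$ and $0<\kappa<\gamma_0$ with $\kappa(1+sp)>\gamma$. Use a single cell with $h=n^{-\kappa}$, and write $v_i=\int g_1\,dZ_i=v_i'+v_i''$. Let $\tilde H_i$ be the part of $H_i$ that comes from this cell. Then
$$
\min(1,v_i^2)\le Ch^{sp}\tilde H_i^p+2v_i''^2,\qquad\mathrm E\big(\tilde H_i^p+\tilde H_i^{1+p}\big)=O(h).
$$
The norm $\|x_i\|_2$ is at most the sum of $\tilde H_i$, $H_i-\tilde H_i$ and the norm of the curve driven by $Z_i''$. These three variables are independent and integrable, and the last has all moments. Since $\mathrm Ev_i''^4=O(h^{4s})$, we get
$$
\mathrm E\{\|x_i\|_2\min(1,v_i^2)\}=O(h^{1+sp}+h^{2s})=O(h^{1+sp}).
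$$
Thus $\mathrm E\{1_{\Omega_n}\sum_{i\in S}\min(1,v_i^2)\}=O(Lh^{1+sp})\to0$. Lemma 4 with $D_1=1$ gives $\mathcal R(S)\ge h^r/C$ with probability tending to one. Finally $h/h_n\to\infty$, and Theorem 1 gives the claim. ∎
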